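# Resolution of the causal tail coefficient for compound extremes in time series

Claude

*Autonomous unpublished manuscript*

## Abstract

The damage done by an extreme event often depends on how several later values of an affected series combine. The compound causal tail coefficient of Yin, Sykulski and Veraart summarizes this joint response through an impact function with lag weights and a shape parameter $\alpha$. We ask how much of the response the coefficient determines when the weights are free and $\alpha$ ranges over a set $A$. The answer is governed by $S(A)=\sum_{\alpha\in A}e^{-\alpha/2}$. The worst-case ambiguity left in the expectation of a monotone, calibrated, Lipschitz impact is of exact order $1/(1+S(A))$, uniformly in $A$. In particular, the law of the response is identified off the diagonal if and only if $S(A)=\infty$. With $p$ lags, a grid of $N$ parameter values leaves an ambiguity of order $N^{-1/p}$, which no family of $N$ impact functions can improve. Whenever $S(A)$ is finite, we construct a stationary heavy-tailed series with a causal effect in the extremes that changes none of these coefficients, at any threshold. The time-shifted block bootstrap test asymptotically rejects no more often for this series than under independence.

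## 1 Introduction

A storm may raise a river for several days, and a financial shock may move several markets at once. The consequences then depend on the joint behavior of several variables after the initial extreme. A measure of causality intended for such events should therefore be judged by how much of this joint behavior it retains.

Causal tail coefficients measure the expected rank of an effect when a candidate cause is extreme. They were developed for structural causal models by Gnecco et al. (2021) and Pasche et al. (2023), and for time series by Bodik et al. (2024). Yin et al. (2025) proposed a compound version, which combines the next $p$ values of the effect through the impact function of Firth (2002). A weight vector sets the importance of each lag, and a shape parameter $\alpha$ moves between additive accumulation and domination by one component. Their main simulations and their application fix $\alpha=10^4$, and they report little sensitivity to this choice.

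However, it is not known what information this family of coefficients contains. Counting parameters suggests that it could contain everything, since the weights and the shape together have $p$ degrees of freedom and the response is $p$-dimensional. This leads to our question: **which sets of shape parameters determine the joint response, and how much is lost with the others?**

This paper answers the question up to constant factors. Each shape parameter contributes $e^{-\alpha/2}$, and the remaining ambiguity is the reciprocal of one plus the total contribution. Thus the shapes $2\log 2,\,2\log 3,\dots$ identify every response law with a density, while the shapes $1,2,3,\dots$ do not. We also show that Firth's family is optimal in order among all finite families of impact functions, and that the ambiguity can conceal a true cause.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 states the identification results, Section 5 gives their consequences for testing, and Section 6 concludes. All proofs are in the supplementary material.

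## 2 Preliminaries

Let $(X,Y)$ be a strictly stationary time series with continuous marginal distribution functions, and put $U_t=F_X(X_t)$ and $V_t=F_Y(Y_t)$. We say that $X$ *Granger causes* $Y$ if $Y_{t+1}$ and $(X_s)_{s\le t}$ are not conditionally independent given $(Y_s)_{s\le t}$.

Fix an extremal delay $p\ge2$. Write $Q=[0,1]^p$, let $D=\{(x,\dots,x):0\le x\le1\}$ be its diagonal, and let $\Delta=\{w\in[0,1]^p:\sum_iw_i=1\}$. The *response law* is the weak limit, as $u\to1^-$, of the law of $(V_1,\dots,V_p)$ given $U_0>u$. If $Y$ is i.i.d. and independent of $X$, it is the uniform law $\mu_0$ on $Q$.

Unless indicated otherwise, $C$ and $\kappa$ denote positive constants that depend only on $p$ and may change from line to line.

## 3 Existing work on causal tail coefficients and projections

For $w\in\Delta$, $\alpha>0$ and $c=1-e^{-\alpha}$, Firth's impact function is
$$h(v;w,\alpha)=\frac1c\Big\{1-\prod_{i=1}^p(1-cv_i)^{w_i}\Big\}.$$
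For a series with response law $\mu$, the compound coefficient of Yin et al. (2025) is
$$\Gamma_\mu(w,\alpha)=\int_Q h(v;w,\alpha)\,\mu(dv).$$
Bodik et al. (2024) use $\max_iv_i$ in place of $h$. Both papers study when the coefficient equals one in heavy-tailed autoregressions.

Bodik and Pasche (2024) relate such coefficients to Granger causality when the structural effect diverges with the cause. Bücher and Krali (2026) express the classical coefficient through a conditional tail limit distribution and develop inference for its functionals. Our response law is the lagged version of that distribution. Street and Sykulski (2026) prove consistency of a shifted block bootstrap for the Granger $F$-statistic. To our knowledge, the problem of recovering $\mu$ from $\Gamma_\mu$ has not been considered.

We will see that it is a problem of X-ray tomography, with one point source for each $\alpha$. Infinitely many projections determine a compactly supported planar law (Rényi, 1952; see Bélisle et al., 1997, for extensions). Hamaker et al. (1980) prove uniqueness for infinitely many point sources that stay away from the convex hull of the support. Klebanov and Rachev (1996) bound the distance between laws with finitely many common projections, and Cholaquidis (2026) obtains sharp stability rates for direction sets satisfying a Remez inequality. Our sources approach a corner of the support as $\alpha\to\infty$, so infinitely many of them need not suffice. We require matching bounds for an arbitrary set of such sources.

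The condition we find has the form of the one in Müntz's theorem, and our rate is an analogue of the Müntz–Jackson theorem of Newman (1965). We borrow the use of Blaschke products from the classical proof of Müntz's theorem (Rudin, 1987, Chapter 15). Passing from moments to Lipschitz functions, and producing invisible functions by making a transform vanish on lines, are also standard ideas.

## 4 The resolution of the compound causal tail coefficient

Yin et al. (2025) observe that $h$ is *calibrated*, meaning that $h(x,\dots,x)=x$. We compare response laws through other impact functions with this property.

**Definition 1.** Let $\mathcal H$ be the class of calibrated functions $f:Q\to[0,1]$ that are nondecreasing in each argument and satisfy $|f(v)-f(v')|\le\sum_i|v_i-v_i'|$. For probability laws $\mu,\mu'$ on $Q$, set
$$d(\mu,\mu')=\sup_{f\in\mathcal H}\Big|\int f\,d\mu-\int f\,d\mu'\Big|.$$
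For nonempty $A\subseteq(0,\infty)$, write $\mu\sim_A\mu'$ if $\Gamma_\mu=\Gamma_{\mu'}$ on $\Delta\times A$. The *resolution* of $A$ is
$$R(A)=\sup\{d(\mu,\mu'):\mu\sim_A\mu'\}.$$

The class $\mathcal H$ contains all weighted means and order statistics. The resolution is the largest difference in expected impact that the coefficients can miss.

### 4.1 A single shape parameter

**Proposition 1.** *We have $\mu\sim_{\{\alpha\}}\mu'$ if and only if $\varphi(1-cv_1,\dots,1-cv_p)$ has the same expectation under $\mu$ and $\mu'$ for every continuous $\varphi$ on $(0,\infty)^p$ that is homogeneous of degree one.*

Taking $\varphi=\min$ shows that the coefficients at any one shape determine the coefficient of Bodik et al. (2024), although the maximum is not a member of Firth's family.

The proposition also shows what one shape misses. The function $h$ is affine along each ray from the point $(1/c,\dots,1/c)$, which plays the role of an X-ray source. Such a ray enters $Q$ where some coordinate equals one and leaves where some coordinate equals zero. Move a uniform point $v$ at random to one of these two ends, preserving its mean. The entry point is chosen with probability at least $\min_iv_i$. The resulting law has the same coefficients as $\mu_0$ for all weights, yet some component equals one with probability at least $1/(p+1)$.

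### 4.2 Sets of shape parameters

Define
$$S(A)=\sum_{\alpha\in A}e^{-\alpha/2}\in(0,\infty],$$
understood as the supremum of the finite partial sums. Our main result determines the resolution of every set of shapes.

**Theorem 1.** *For every nonempty $A\subseteq(0,\infty)$,*
$$\frac{\kappa}{1+S(A)}\le R(A)\le\frac{C}{1+S(A)},$$
*where $\kappa$ and $C$ depend only on $p$, and $1/\infty=0$.*

Any $n$ distinct shapes in a fixed bounded interval therefore give resolution of order $1/n$. The shapes $2\log j$, $2\le j\le n$, give order $1/\log n$. The case of zero resolution can be described completely.

**Theorem 2.** *The following are equivalent.*

1. *$S(A)=\infty$.*
2. *$\mu\sim_A\mu'$ holds exactly when $\mu$ and $\mu'$ agree on $Q\setminus D$ and have the same mean vector.*
3. *If $\mu(D)=0$ and $\mu\sim_A\mu'$, then $\mu=\mu'$.*
4. *Every continuous calibrated function on $Q$ is a uniform limit of linear combinations of $1$ and the functions $h(\cdot;w,\alpha)$, $w\in\Delta$, $\alpha\in A$.*

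For example, the shapes $\gamma\log j$, $j\ge2$, have these properties if and only if $\gamma\le2$.

### 4.3 Extension to finitely many weights

In practice only finitely many coefficients are computed. For $n\ge1$, consider the $N=n(n+1)^{p-1}$ parameter values with
$$w_2,\dots,w_p\in\Big\{0,\frac1{pn},\dots,\frac n{pn}\Big\},\qquad c\in\Big\{\frac1{4n},\dots,\frac n{4n}\Big\}.\tag{4.1}$$

**Theorem 3.** *If $\Gamma_\mu=\Gamma_{\mu'}$ on the grid (4.1), then $d(\mu,\mu')\le CN^{-1/p}$. Conversely, for any $N\ge1$ and any $N$ bounded measurable functions on $Q$, some law $\mu$ gives them the same expectations as $\mu_0$ and satisfies $d(\mu,\mu_0)\ge\kappa N^{-1/p}$.*

Thus no other choice of impact functions improves on Firth's family by more than a constant factor.

### 4.4 Extension to higher dimensions

Theorems 1–3 concern arbitrary laws on a cube. They apply unchanged to several effect series, with $p$ replaced by the number of pairs of a variable and a lag. An additional dimension also offers a simple remedy for the ambiguity.

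**Proposition 2.** *Append a constant input $v_{p+1}=0$. For any single $\alpha$, the resulting coefficients, as the $p+1$ weights vary, determine $\mu$ on all of $Q$.*

The ambiguity in Theorem 1 is therefore caused by requiring the weights of the $p$ actual lags to sum to one. The remedy gives up calibration, so the modified coefficient need not equal one when every lag is extreme.

## 5 Estimation and hypothesis testing

### 5.1 An invisible cause

We now show that the ambiguity arises in stationary time series. Call a continuous function $g:Q\to[-1,1]$ a *perturbation* if its integral in each single variable vanishes identically. Under the densities $1\pm g$, any $p-1$ coordinates are independent and uniform. The effect of a perturbation is thus purely compound.

**Model 1.** Let $U_t$ be i.i.d. uniform on $(0,1)$. Call $t$ *active* if $U_t>1/2$ and $U_{t-1},\dots,U_{t-p+1}\le1/2$. Give an active time the sign $\epsilon_t=1$ if $U_t>3/4$, and $\epsilon_t=-1$ otherwise. The windows $\{t+1,\dots,t+p\}$ of active times are disjoint. Given $U$, draw the vectors $(V_{t+1},\dots,V_{t+p})$ on these windows independently, with densities $1+\epsilon_tg$. Draw all other $V_s$ independently and uniformly. Set $X_t=1/(1-U_t)$ and $Y_t=1/(1-V_t)$.

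**Theorem 4.** *If $S(A)<\infty$, there is a perturbation $g$ for which Model 1 has the following properties.*

1. *The pair $(X,Y)$ is stationary and finitely dependent, and each of $X$ and $Y$ is an i.i.d. standard Pareto sequence.*
2. *$X$ Granger causes $Y$, and $Y$ does not Granger cause $X$.*
3. *For all $u\in[0,1)$, $w\in\Delta$ and $\alpha\in A$,*
$$\mathbb E[h(V_1,\dots,V_p;w,\alpha)\mid U_0>u]=\Gamma_{\mu_0}(w,\alpha).$$
*The coefficient based on the maximum also has its independence value at every threshold.*
4. *For some $f\in\mathcal H$, the response law $\mu$ satisfies $\int f\,d\mu\ge\int f\,d\mu_0+\kappa/(1+S(A))$.*

### 5.2 Block bootstrap hypothesis test

Equal coefficients do not by themselves imply that a test has no power, because the sampling distributions might differ. We therefore examine the test of Yin et al. (2025) directly, with their choices $k=\lfloor n^{1/2}\rfloor$ and $\ell=\lfloor n^{1/3}\rfloor$ for a sample of length $n$. Its statistic is
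$$T_n=\max_{w\in W}\frac1k\sum_{i=1}^{n-p}h\big(\hat F_Y(Y_{i+1}),\dots,\hat F_Y(Y_{i+p});w,\alpha\big)\mathbf 1\{X_i\ge X_{(n-k+1)}\},$$
where $\hat F_Y$ is the empirical distribution function. Here $W=\Delta$ for optimized weights, and $W$ is a single point for fixed weights.

Each of a fixed number of replicates recomputes $T_n$ on a resample of the shifted series $(X_t,Y_{(t-p)\bmod n})$. A resample joins $\lceil n/\ell\rceil$ blocks of length $\ell$, with independent uniform starting points, and is truncated to length $n$. The test rejects if fewer than 5% of the replicates are at least $T_n$.

**Theorem 5.** *The perturbation in Theorem 4 can be chosen so that, for each $\alpha\in A$, the rejection probability of this test under Model 1 differs by $o(1)$ from its rejection probability for two independent i.i.d. Pareto series.*

## 6 Discussion and conclusion

Viewed as a function of its parameters, the compound coefficient can encode the whole response law off the diagonal, and a finite grid does so at the optimal rate. Large shape parameters contribute very little to this resolution. When the form of the compound effect is unknown, our results favor reporting the coefficient over several moderate shapes, or adding the constant input of Proposition 2.

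The results have some limitations. They hold for a fixed delay $p$, and we have not tracked the dependence of the constants on $p$. Theorems 1–3 concern exact coefficients and do not assert that inversion from noisy estimates is stable. Model 1 lies outside the autoregressive classes of Yin et al. (2025), so it does not conflict with their characterization of causality within those classes.

# Supplementary material

## S1 Theoretical results

### S1.1 Properties of the impact function

Write $\nu=\mu-\mu'$. For $i=2,\dots,p$, put
$$z_i=v_1-v_i,\qquad \rho_i=\frac{1-cv_i}{1-cv_1}.$$
Since the weights sum to one and $\nu(Q)=0$,
$$\Gamma_\mu(w,\alpha)-\Gamma_{\mu'}(w,\alpha)=-\frac1c\int(1-cv_1)\prod_{i\ge2}\rho_i^{w_i}\,d\nu.\tag{S1}$$
For a multi-index $m=(m_2,\dots,m_p)$, define
$$M_m(c)=\int z^m(1-cv_1)^{1-|m|}\,d\nu=\int(1-cv_1)\prod_{i\ge2}\Big(\frac{\rho_i-1}{c}\Big)^{m_i}d\nu.\tag{S2}$$
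The first expression is analytic for $c\in\mathbb C\setminus[1,\infty)$.

*Proof of Proposition 1.* The integral in (S1) is an entire function of $(w_2,\dots,w_p)$. If $\mu\sim_{\{\alpha\}}\mu'$, it vanishes on an open subset of $\mathbb R^{p-1}$, and hence everywhere. Taking nonnegative integer exponents gives $\int(1-cv_1)P(\rho)\,d\nu=0$ for every polynomial $P$. By the Weierstrass theorem, the same holds for continuous $P$. Now use
$$\varphi(1-cv_1,\dots,1-cv_p)=(1-cv_1)\,\varphi(1,\rho_2,\dots,\rho_p).$$
For the converse, take $\varphi(x)=\prod_ix_i^{w_i}$. ∎

In particular, $\mu\sim_{\{\alpha\}}\mu'$ implies $M_m(1-e^{-\alpha})=0$ for all $m$. It also implies equality of the mean vectors, since $h=v_i$ when $w_i=1$.

*Proof of Proposition 2.* The coefficients give $\int\prod_{i\le p}(1-cv_i)^{w_i}d\mu$ on the open set $\{w_i>0,\ \sum_{i\le p}w_i<1\}$. This is the moment generating function of the bounded vector $(\log(1-cv_i))_{i\le p}$, so it determines $\mu$. ∎

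### S1.2 Upper bounds on the resolution

**Lemma 1.** *Let $K\ge1$ and $T\ge0$. Suppose that $\int v_1\,d\nu=0$ and that $|M_m(c)|\le K^{|m|}e^{-T}$ for all complex $|c|\le1/4$ and all $|m|\ge2$. Then $d(\mu,\mu')\le C_{p,K}/(1+T)$.*

*Proof of Lemma 1.* For $|m|\ge2$, the coefficient of $c^j$ in $M_m$ is $\binom{|m|-2+j}{j}\int v_1^jz^m\,d\nu$. Cauchy's estimate gives
$$\Big|\int v_1^jz^m\,d\nu\Big|\le4^jK^{|m|}e^{-T}.\tag{S3}$$

Let $f\in\mathcal H$ and regard $f_0=f-v_1$ as a function of $(x,z)$, where $x=v_1$. Extend it to $[-1,1]^p$ with supremum and Lipschitz constant at most $C$. Calibration gives $f_0(x,0)=0$ for $x\in[0,1]$.

Let $n$ be odd. The Jackson kernel is an even nonnegative trigonometric polynomial of degree at most $n$, with integral one and first absolute moment $O(1/n)$ (DeVore and Lorentz, 1993, Chapter 7). Convolve $f_0(\cos\vartheta_1,\dots,\cos\vartheta_p)$ with it in each variable. The result is $P_0(\cos\vartheta_1,\dots,\cos\vartheta_p)$, where the polynomial $P_0$ has degree at most $n$ in each variable and $|P_0-f_0|\le C/n$. Convolution preserves the Lipschitz bound in $\vartheta$. Differentiating at $\vartheta_2=\dots=\vartheta_p=\pi/2$ therefore shows that $|\partial_{z_i}P_0(x,0)|\le C$ on $[-1,1]$.

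The function $\tau_n(x)=n^{-1}\sin(n\arcsin x)$ is a polynomial of degree $n$, with $\tau_n(0)=0$, $\tau_n'(0)=1$ and $|\tau_n|\le1/n$ on $[-1,1]$. Hence
$$P(x,z)=P_0(x,z)-P_0(x,0)-\sum_{i\ge2}\tau_n(z_i)\,\partial_{z_i}P_0(x,0)$$
contains only monomials $x^jz^m$ with $|m|\ge2$. It is within $C/n$ of $f_0$ at all points corresponding to $v\in Q$.

Moreover, $|P|\le C$ on $[-1,1]^p$. Expanding $P$ in products of Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $C^n$. By (S3),
$$\Big|\int f\,d\nu\Big|=\Big|\int f_0\,d\nu\Big|\le\frac Cn+(4CK^p)^ne^{-T}.$$
For large $T$, take the largest odd $n$ with $(4CK^p)^n\le e^{T/2}$. For bounded $T$, use $d\le1$. ∎

*Proof of the upper bound in Theorem 1.* Let $\mu\sim_A\mu'$, let $A'\subseteq A$ be finite, and let $|m|\ge2$. Substitute $c=1-y^{-2}$, with $\operatorname{Re}y>1/2$. Bounding a modulus below by a real part,
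$$|1-cv_1|=\frac{|(1-v_1)y+v_1/y|}{|y|}\ge\frac1{|y|}\Big(\frac{1-v_1}2+\frac{v_1}{2|y|^2}\Big)\ge\frac1{|2y|^3}.$$
Thus
$$J(y)=(2y)^{-3(|m|-1)}M_m(1-y^{-2})$$
is analytic and bounded by $2$ on this half-plane. It vanishes at $y_\alpha=e^{\alpha/2}$ for every $\alpha\in A'$. Repeated use of the Schwarz lemma gives
$$|J(y)|\le2\prod_{\alpha\in A'}\Big|\frac{y-y_\alpha}{y+y_\alpha-1}\Big|.$$
If $|c|\le1/4$, then $y=(1-c)^{-1/2}$ satisfies $|y-1|\le1/4$, and
$$\Big|\frac{y-y_\alpha}{y+y_\alpha-1}\Big|^2=1-\frac{(2\operatorname{Re}y-1)(2y_\alpha-1)}{|y+y_\alpha-1|^2}\le1-\frac{y_\alpha/2}{(5y_\alpha/4)^2}\le e^{-1/(4y_\alpha)}.$$
Since $|2y|^3\le16$, we obtain $|M_m(c)|\le16^{|m|}e^{-S(A')/8}$. Apply Lemma 1 and let $S(A')$ increase to $S(A)$. ∎

*Proof of the upper bound in Theorem 3.* The grid contains $w=(1,0,\dots,0)$, so $\int v_1\,d\nu=0$. Fix a grid value of $c$ and set
$$x_i=\frac{pn}{c}\big(\rho_i^{1/(pn)}-1\big),\qquad E(x)=\frac1c\Big\{\Big(1+\frac{cx}{pn}\Big)^{pn}-1\Big\}.$$
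Then $E(x_i)=(\rho_i-1)/c$. Since $|\log\rho_i|\le-\log(1-c)$, we have $|x_i|\le1/(1-c)\le2$. By (S1), the measure $(1-cv_1)\nu$ annihilates every polynomial of degree at most $n$ in each $x_i$.

For complex $|x|\le44$, we have $|E(x)|\le(e^{44c}-1)/c\le K_1:=4e^{11}$. Expand $\prod_iE(x_i)^{m_i}$ in (S2) and bound the monomials that are not annihilated by Cauchy's estimate. This gives $|M_m(c)|\le CK_1^{|m|}22^{-n}$ at each of the $n$ grid values.

Now interpolate $M_m$ at these values. On $|c|\le1/4$, the moduli of the Lagrange basis polynomials sum to at most
$$\sum_{l=1}^n\frac{(2n)^{n-1}}{(l-1)!\,(n-l)!}=\frac{(4n)^{n-1}}{(n-1)!}\le11^n.$$
On the circle of radius $9/10$ we have $|M_m|\le2\cdot10^{|m|}$, and every node is at distance at least $13/20$ from this circle. Hermite's contour formula bounds the interpolation remainder on $|c|\le1/4$ by $C\,10^{|m|}(10/13)^n$. Lemma 1 therefore applies with $T=n\log(13/10)$ and $K$ depending only on $p$. It gives $d(\mu,\mu')\le C/n\le CN^{-1/p}$. ∎

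### S1.3 Construction of invisible perturbations

**Lemma 2.** *Let $S=S(A)<\infty$. There is a continuously differentiable perturbation $g$ such that:*

- *(a) $g(v)=0$ unless $v_1=\max_iv_i>\min_iv_i=v_2$;*
- *(b) $|\nabla g|\le C(1+S)$ and $\int_Qg^2\ge\kappa$;*
- *(c) $\int_Qg(v)\prod_i(1-cv_i)^{\omega_i}\,dv=0$ for all $\alpha\in A$ and all $\omega\in\mathbb R^p$ with $\sum_i\omega_i\in\{1,2\}$.*

*Proof of Lemma 2.* We build an oscillating function on a quadrant and transfer it to $Q$ by a projective map.

**Step 1: a Blaschke product.** Put $r_\alpha=e^{-\alpha/2}$ and
$$b_\alpha(\zeta)=\frac{\zeta-r_\alpha}{\zeta+r_\alpha},\qquad B(\zeta)=\prod_{\alpha\in A}b_\alpha(\zeta)^2.$$
On $\{\operatorname{Re}\zeta\ge0\}\setminus\{0\}$ we have $|b_\alpha|\le1$ and $|1-b_\alpha^2|\le4r_\alpha/|\zeta|$. The product thus converges locally uniformly there. It satisfies $|B|\le1$, with equality on the imaginary axis.

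Let $\mathcal D=\zeta\,d/d\zeta$. Then $\mathcal Db_\alpha=(1-b_\alpha^2)/2$. Consequently, for $j\ge1$, the function $\mathcal D^jb_\alpha$ is $1-b_\alpha^2$ times a fixed polynomial in $b_\alpha$. Leibniz's rule gives
$$|\mathcal D^jB(\zeta)|\le C_j(1+S/|\zeta|)^j,\qquad\operatorname{Re}\zeta>0.\tag{S4}$$

**Step 2: a function on the quadrant.** Fix a nonzero real $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$, and let $\Psi(s)=\int e^{-sx}\chi(x)\,dx$. On $\operatorname{Re}s\ge0$, the entire function $\Psi$ and all its derivatives decay faster than any power of $|s|$.

Let $L=p+8$ and $\lambda\ge1+S$. For $\operatorname{Re}s,\operatorname{Re}t>0$, define, with principal square roots,
$$H(s,t)=\Big(\frac{st}{\lambda^2}\Big)^{2L}B\Big(\frac{\sqrt t}{\sqrt s}\Big)\Psi(s-\mathrm i\lambda)\Psi(t+\mathrm i\lambda).$$
This function is analytic. For each $\alpha\in A$, it vanishes together with its first derivatives on $t=e^{-\alpha}s$.

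Write $\sigma=|s|/\lambda$ and $\tau=|t|/\lambda$. On functions of $\sqrt t/\sqrt s$, the operators $t\partial_t$ and $-s\partial_s$ both act as $\mathcal D/2$. For $j+l\le L$, (S4) therefore gives
$$\big|\partial_s^j\partial_t^lB(\sqrt t/\sqrt s)\big|\le C\sigma^{-j}\tau^{-l}\big(1+\sqrt{\sigma/\tau}\big)^{j+l}.$$
The factor $(st/\lambda^2)^{2L}$ absorbs all negative powers of $\sigma$ and $\tau$. Also, $\sigma\le1+|s-\mathrm i\lambda|$ and $\tau\le1+|t+\mathrm i\lambda|$. Hence, for every $q$ and all $j+l\le L$,
$$|\partial_s^j\partial_t^lH(s,t)|\le C_{p,q}(1+|s-\mathrm i\lambda|)^{-q}(1+|t+\mathrm i\lambda|)^{-q},\tag{S5}$$
uniformly in $A$ and $\lambda$.

Define the smooth function
$$G(\xi,\eta)=\frac1{(2\pi\mathrm i)^2}\int_{\operatorname{Re}s=\varepsilon}\int_{\operatorname{Re}t=\varepsilon'}H(s,t)e^{s\xi+t\eta}\,dt\,ds.$$
By Cauchy's theorem, it does not depend on $\varepsilon,\varepsilon'>0$. Sending either to infinity shows that $G$ vanishes outside $[0,\infty)^2$. Integrating by parts using (S5), and then sending both to zero, shows that
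$$G=e^{\mathrm i\lambda(\xi-\eta)}G_0,\qquad|\partial^\beta G_0(\xi,\eta)|\le C(1+|\xi|+|\eta|)^{-L}\quad(|\beta|\le3).\tag{S6}$$
By Fourier inversion, the Laplace transform of $G$ is $H$.

At the boundary points $s=\mathrm i(\lambda+x)$ and $t=-\mathrm i(\lambda+x')$, with $x,x'>0$, the ratio $\sqrt t/\sqrt s$ is imaginary. There $|B|=1$ and $|st|\ge\lambda^2$. Plancherel's theorem and Fatou's lemma give
$$\|G\|_2^2\ge\frac1{4\pi^2}\int_0^\infty|\Psi(\mathrm ix)|^2dx\int_0^\infty|\Psi(-\mathrm ix')|^2dx'\ge\kappa.\tag{S7}$$

**Step 3: transfer to the cube.** For $v\in\mathbb R^p$ with $\delta=v_1-v_2>0$, set
$$\xi=\frac{1-v_1}\delta,\qquad\eta=\frac{v_2}\delta,\qquad\theta_i=\frac{v_i-v_2}\delta.$$
Then $\theta_1=1$, $\theta_2=0$ and $\delta=(1+\xi+\eta)^{-1}$. Direct calculation gives
$$dv=\delta^{p+1}\,d\xi\,d\eta\,d\theta_3\cdots d\theta_p,\qquad1-cv_i=\delta\,(\xi+e^{-\alpha}\eta+1-c\theta_i).\tag{S8}$$
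Define
$$g_0(v)=\delta^{-p-1}G(\xi,\eta)\prod_{i\ge3}\chi(\theta_i)$$
for $\delta>0$, and $g_0=0$ otherwise. Its support lies in $Q$. On the support, derivatives of order $j\ge1$ of $\xi$, $\eta$ and $\theta_i$ are $O(\delta^{-2j})$. Thus (S6) gives
$$|\partial^\beta g_0|\le C\lambda^{|\beta|}\delta^{7-2|\beta|},\qquad|\beta|\le3.$$
These bounds vanish as $\delta\to0$, so $g_0\in C^3(\mathbb R^p)$.

Put $g_1=\lambda^{-2}\partial_{v_1}\partial_{v_2}g_0$. Then $|g_1|\le C$, $|\nabla g_1|\le C\lambda$, and $g_1$ satisfies (a). Its integrals in $v_1$ and $v_2$ vanish because it is a derivative of a compactly supported function. Its integrals in the other variables vanish because $\int\chi=0$.

**Step 4: size.** The derivatives of the phase $\xi-\eta$ in $v_1$ and $v_2$ are $(2v_2-1)/\delta^2$ and $(1-2v_1)/\delta^2$. The estimates of Step 3 give, uniformly on $\{\delta>0\}$,
$$g_1=\delta^{-4}(2v_1-1)(2v_2-1)\,g_0+O(1/\lambda).$$
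By (S7), (S8) and $\delta\le1$, we have $\int|g_0|^2\ge\kappa$. Since $|g_0|\le C$, there is $\varepsilon_0>0$, depending only on $p$, such that the set $\{|(2v_1-1)(2v_2-1)|<\varepsilon_0\}$ carries at most half of this integral. It follows that $\|g_1\|_2\ge\kappa-C/\lambda$. Take $\lambda=K_0(1+S)$, with $K_0=K_0(p)$ large enough that $\|g_1\|_2\ge\kappa/2$.

**Step 5: orthogonality.** Let $\sum_i\omega_i=j\in\{1,2\}$, and obtain $\omega'$ by subtracting one from each of $\omega_1$ and $\omega_2$. Integration by parts and (S8) show that $\int g_1\prod_i(1-cv_i)^{\omega_i}dv$ is a constant multiple of
$$\int\prod_{i\ge3}\chi(\theta_i)\iint(1+\xi+\eta)^{2-j}G(\xi,\eta)\prod_i(\xi+e^{-\alpha}\eta+1-c\theta_i)^{\omega_i'}\,d\xi\,d\eta\,d\theta.$$
The finite complex measure $(1+\xi+\eta)^{2-j}G\,d\xi\,d\eta$ has Laplace transform $(1-\partial_s-\partial_t)^{2-j}H$, which vanishes on $t=e^{-\alpha}s$. Its image under $(\xi,\eta)\mapsto\xi+e^{-\alpha}\eta$ is therefore zero. The last product in the display is a bounded function of $\xi+e^{-\alpha}\eta\ge0$, so the inner integral vanishes.

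Finally, let $g$ be the real or imaginary part of $g_1$, whichever has the larger $L^2$ norm, divided by the constant that bounds $|g_1|$. ∎

### S1.4 Lower bounds and identification

**Lemma 3.** *Let $g$ be a continuously differentiable perturbation that vanishes on $D$ and satisfies $|\nabla g|\le\Lambda$. Then some $f\in\mathcal H$ has $\int_Qfg=(p\Lambda)^{-1}\int_Qg^2$.*

*Proof of Lemma 3.* Take $f=p^{-1}\sum_iv_i+g/(p\Lambda)$. It is calibrated and its partial derivatives lie in $[0,2/p]$, so $f\in\mathcal H$. Since $g$ is a perturbation and $p\ge2$, we have $\int v_ig=0$ for every $i$. ∎

*Proof of the lower bound in Theorem 1.* We may assume $S(A)<\infty$. With $g$ from Lemma 2, part (c) gives $(1+g)\mu_0\sim_A\mu_0$. Parts (a) and (b), with Lemma 3, give $d((1+g)\mu_0,\mu_0)\ge\kappa/(1+S(A))$. ∎

*Proof of the lower bound in Theorem 3.* Divide a fixed cube in $Q\setminus D$ into $n^p$ equal cubes, where $n=\lceil(2N)^{1/p}\rceil$. On the $j$th cube, place a rescaled copy $g_j$ of $\prod_i\chi(v_i)$ with $\sup|g_j|=1$. The vectors $a\in[-1,1]^{n^p}$ for which $g=\sum_ja_jg_j$ is orthogonal to the $N$ given functions form a nonempty compact polytope. At a vertex, at most $N$ coordinates lie in $(-1,1)$, so at least half equal $\pm1$. The corresponding perturbation has $\int g^2\ge\kappa$ and $|\nabla g|\le Cn$. Take $\mu=(1+g)\mu_0$ and apply Lemma 3. ∎

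*Proof of Theorem 2.* Assume statement 1 and let $\mu\sim_A\mu'$. The means agree, and Theorem 1 gives $d(\mu,\mu')=0$. If $\varphi\in C_c^1(\mathbb R^p\setminus D)$, then $p^{-1}\sum_iv_i+\varepsilon\varphi$ belongs to $\mathcal H$ for small $\varepsilon$. Hence $\int\varphi\,d\nu=0$, and $\nu$ is supported on $D$. Conversely, a signed measure on $D$ with $\int v_1\,d\nu=0$ annihilates every calibrated function. This proves statement 2, which implies statement 3.

A signed measure that annihilates $1$ and all $h(\cdot;w,\alpha)$ with $\alpha\in A$ is a multiple of $\mu-\mu'$ for some $\mu\sim_A\mu'$. By statement 2, it annihilates every continuous calibrated function. The Hahn–Banach and Riesz theorems now give statement 4.

If $S(A)<\infty$, the laws $\mu_0$ and $(1+g)\mu_0$ from Lemma 2 contradict statements 2 and 3. The function $f$ from Lemma 3 contradicts statement 4. ∎

### S1.5 Properties of Model 1

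*Proof of Theorem 4.* Use $g$ from Lemma 2. Attach to each time $t$ the variable $U_t$, two vectors with densities $1\pm g$, and a spare uniform variable, all independent. Then $V_t$ is a fixed function of finitely many of these collections, at times up to $t$. This gives stationarity and finite dependence. It also shows that $U_{t+1}$ is independent of the joint past, so $Y$ does not Granger cause $X$.

Given all the indicators $\mathbf 1\{U_t>1/2\}$, the active times are known and their signs are independent and symmetric. Averaging over the signs makes the windows independent and uniform. Hence $V$ is i.i.d. uniform, which proves statement 1.

Now condition on $U$. If $0$ is active, $(V_1,\dots,V_p)$ has density $1+\epsilon_0g$. Otherwise $\{1,\dots,p\}$ contains no complete active window, and the vector is uniform because $g$ is a perturbation. Given $U_0>u$, its density is therefore $1+a(u)g$ for a scalar $a(u)$, with $a(u)=2^{1-p}$ for $u\ge3/4$.

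Statement 3 follows from Lemma 2(c) and from $\int g\max_iv_i=\int gv_1=0$, which uses Lemma 2(a). Statement 4 follows from Lemma 3.

Finally, suppose that $X$ did not Granger cause $Y$. Since $Y$ is i.i.d., each $Y_{t+1}$ would then be independent of the joint past. This would make $(V_1,\dots,V_p)$ independent of $U_0$, contradicting $g\ne0$. ∎

### S1.6 Asymptotic behavior of the shifted bootstrap test

*Proof of Theorem 5.* Let $g$ be either the function from Lemma 2 or zero. The latter choice gives independent series. Fix $\alpha\in A$ and omit it from the notation. The function $h$ is Lipschitz on $Q\times\Delta$. Write
$$V_i^+=(V_{i+1},\dots,V_{i+p}),\quad V_i^-=(V_{i-p+1},\dots,V_i),\quad I=\{1\le i\le n:U_i>1-4k/n\}.$$
Then $|I|/k\to4$ in probability. With probability tending to one, $I$ contains the set $I_k$ of indices of the $k$ largest $X_i$, and has no point within $p$ of either end of the sample.

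**Step 1: reduction to windows.** Since $Y$ is i.i.d., $\sup|\hat F_Y-F_Y|=O_{\mathbb P}(n^{-1/2})$. Thus
$$T_n=\max_{w\in W}\frac1k\sum_{i\in I_k}h(V_i^+;w)+o_{\mathbb P}(k^{-1/2}).\tag{S9}$$

In one resample, the expected number of copies of an index is at most $1+o(1)$, and equals $1+o(1)$ for all but $2\ell$ indices. Given the data, the number of copies of points of $I$ has mean $(4+o_{\mathbb P}(1))k$ and variance $O(\ell|I|)=o_{\mathbb P}(k^2)$. With probability tending to one, all selected bootstrap extremes are therefore copies of points of $I$.

Only $O_{\mathbb P}(k/\ell)=o_{\mathbb P}(k^{1/2})$ of these copies lie in the last $p$ positions of a block. Every other copy of $i$ is followed, in the shifted effect series, by the window $V_i^-$.

Splitting the resample by position within the blocks gives $\ell$ subsamples. Each consists of about $n/\ell$ independent draws from a distribution function within $O(\ell/n)$ of $\hat F_Y$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the expected uniform distance of the bootstrap empirical distribution function from $\hat F_Y$ is $O((\ell/n)^{1/2})=o(k^{-1/2})$. Each replicate thus equals
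$$\max_{w\in W}\frac1k\sum_{i\in I}N_i\,h(V_i^-;w)+o_{\mathbb P}(k^{-1/2}),\tag{S10}$$
where $N_i$ is the number of selected copies of $i$. It depends only on $I$, $(U_j)_{j\in I}$ and the starting points, and its conditional mean given the data is at most $2$ for large $n$.

**Step 2: decoupling.** Let $\mathcal G$ be generated by $I$, $(U_j)_{j\in I}$, the starting points of all replicates, and all indicators $\mathbf 1\{U_t>1/2\}$. Given $\mathcal G$, the active windows are independent. For large $n$, those of times in $I$ have density $1+g$, and the others have density $1+O(k/n)g$. Couple each of the latter, independently, to a uniform window that differs from it with probability $O(k/n)$, and substitute the uniform window.

For points of $I$ within $2p$ of another point of $I$, replace $V_i^+$ and $V_i^-$ by fresh independent uniform vectors. The expected number of $i\in I$ affected by either substitution is $O(k^2/n)=O(1)$. The substitutions do not depend on the starting points, so they change the leading terms of (S9) and (S10) by $O_{\mathbb P}(1/k)$.

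After these changes, the vectors $V_i^\pm$, $i\in I$, are independent given $\mathcal G$. Each $V_i^-$ is uniform, and each $V_i^+$ has density $1$ or $1+g$.

**Step 3: a common limit.** By Lemma 2(c), with exponent sums one and two, the random function $w\mapsto h(V_i^+;w)$ has the same mean and covariance under both densities. It is bounded and has a deterministic Lipschitz constant. Given $\mathcal G$ and the $V_i^-$, the process
$$k^{-1/2}\sum_{i\in I_k}\{h(V_i^+;w)-\Gamma_{\mu_0}(w)\}$$
therefore converges in $C(\Delta)$ to the same centered Gaussian process, whichever densities occur. Lindeberg's theorem gives the finite-dimensional limits. Hoeffding's inequality and Kolmogorov's criterion give tightness.

The function $1-c\,\Gamma_{\mu_0}(w)=\prod_i\int_0^1(1-cx)^{w_i}dx$ is strictly log-convex, so $\Gamma_{\mu_0}$ has a unique maximizer $w^*$ on $W$. The modified leading term of (S9), centered at $\Gamma_{\mu_0}(w^*)$ and multiplied by $\sqrt k$, is hence conditionally asymptotically $N(0,\sigma_*^2)$, where $\sigma_*^2=\operatorname{Var}_{\mu_0}h(\cdot;w^*)>0$. The limit is continuous, so the conditional distribution functions converge uniformly.

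The test rejects when $T_n$ exceeds a fixed order statistic of the replicates. By (S10), this order statistic is $\Gamma_{\mu_0}(w^*)+k^{-1/2}(Z_n+o_{\mathbb P}(1))$, where $Z_n$ is a function of $I$, $(U_j)_{j\in I}$, the starting points and the modified $V_i^-$. The joint law of these variables does not depend on $g$. With $\Phi$ the standard normal distribution function, the rejection probability is therefore
$$\mathbb E\{1-\Phi(Z_n/\sigma_*)\}+o(1)$$
for both choices of $g$, and the expectation is the same in the two cases. ∎
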